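# THE GRADIENT PROJECTION METHOD WITH EXACT STEPSIZE RULE CAN FAIL TO SOLVE LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

When its exact line search is confined to a fixed bounded interval, the gradient projection method is known to converge on every solvable convex problem with Lipschitz gradient. We show that without this bound it can fail even for linear least squares. We construct an unbounded closed convex semialgebraic set in $R^7$, with a zero-residual solution in its interior, on which the objective values tend to a positive limit from an open set of starting points.

We also classify the objectives $\varphi(Ax)$, where $\varphi$ is $C^2$ with positive definite Hessian. Consider all closed convex sets on which the minimum is attained, and all runs in which the exact stepsizes exist. The values always converge to the minimum if and only if $\operatorname{rank}A\le1$ or $\dim\ker A\le1$. The iterates always converge to a solution if and only if $\operatorname{rank}A\le1$ or $\ker A=\{0\}$. Finally, for nonnegative least squares in three variables, the method has no convergence rate in terms of the Lipschitz constant and the initial distance to the solution.

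*Mathematics subject classification:* 90C25, 90C20, 65K05.

*Key words:* Gradient projection method, Exact stepsize rule, Least squares, Minimizing sequence, Counterexample.

## 1. Introduction

Let $\Omega\subseteq R^n$ be closed and convex. The problem studied here is

$$\min\{f(x)\mid x\in\Omega\},\tag{1}$$

with an objective of the form

$$f(x)=\varphi(Ax).\tag{2}$$

Here $A$ is an $m\times n$ matrix, and $\varphi:R^m\to R$ is twice continuously differentiable with a positive definite Hessian at every point. Linear least squares and logistic regression are of this form. We assume that the solution set $\Omega^*$ is nonempty and write $f^*$ for the optimal value.

Let $P$ be the Euclidean projection onto $\Omega$, and let $x(\alpha)=P[x-\alpha\nabla f(x)]$, $\alpha\ge0$, be the projection arc of $x$. The method of Goldstein [4] and Levitin and Polyak [9] sets

$$x^{k+1}=x^k(\alpha_k).\tag{3}$$

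Under the exact stepsize rule, $\alpha_k$ is a global solution of

$$\min\{f(x^k(\alpha))\mid\alpha\ge0\}.\tag{4}$$

We call an infinite sequence in $\Omega$ satisfying (3) and (4) an *exact sequence*. In each of our examples we prove that (4) is solvable at every iteration.

Rule (4) goes back to McCormick and Tapia [10]; see also Phelps [12]. Their theory concerns the stationarity of cluster points. Hager and Park [7] advocated the rule because it can jump to a distant valley of the objective. Xiu, Wang and Kong [18] then studied convergence of the whole sequence. They proved it for convex $f$ with Lipschitz gradient, after restricting (4) to a fixed interval $[0,c]$. For the corresponding result under the Armijo rule, see [17].

Less is known when $c=\infty$. For smooth strongly convex objectives the convergence is linear [15]. Without constraints there is an $O(1/k)$ bound that involves the radius of the initial level set; see, for example, [3, Lemma 30]. In the negative direction, Gonzaga [5] and Bolte and Pauwels [2] constructed convex functions for which exact steepest descent has several cluster points. These cluster points are optimal, and the objectives are built specially for the purpose. To our knowledge, no failure has been reported for least squares. Indeed, for (2) with $\Omega=R^n$ the iterates stay in $x^0+(\ker A)^\perp$ and converge.

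We determine exactly for which objectives (2) the bound $c$ can be dropped on all feasible sets. The answer, given by Theorems 3.1–3.3, does not depend on $\varphi$.

| Matrix $A$ | Is $f(x^k)\to f^*$ guaranteed? | Is convergence of $x^k$ guaranteed? |
|---|---|---|
| $\operatorname{rank}A\le1$ or $\ker A=\{0\}$ | yes | yes |
| $\operatorname{rank}A\ge2$, $\dim\ker A=1$ | yes | no, even for compact $\Omega$ |
| $\operatorname{rank}A\ge2$, $\dim\ker A\ge2$ | no | no, even for compact $\Omega$ |

Theorem 3.4 shows that the failure to minimize also occurs for least squares on a semialgebraic set in $R^7$, in a problem that the constant stepsize $1$ solves at a linear rate. Such a failure requires a feasible set that is unbounded and not polyhedral. On the orthant $R^3_+$, however, Theorem 3.5 shows that the method can stall for arbitrarily many iterations while the Lipschitz bound, the starting point and the solution stay fixed.

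The examples exploit the long jumps for which the rule is recommended. The far end of a projection arc minimizes the linearized objective, as a Frank–Wolfe vertex does; this connection is developed in [11]. We make these far ends alternate between two sides of a level set. The chord joining consecutive iterates contains much better points, but the kernel variables make the chord very long, and the arc goes around these points. The iterates escape to infinity, where near-stationarity need not imply near-optimality (compare Todd [16]).

## 2. Some Lemmas

Put $r=\operatorname{rank}A$ and $d=n-r$. In orthonormal coordinates adapted to $(\ker A)^\perp\oplus\ker A$, we have

$$x=(y,t)\in R^r\times R^d,\qquad f(x)=h(y),$$

where $h$ is $C^2$ and $\nabla^2h$ is positive definite. The first lemma lists standard properties of the projection.

**Lemma 2.1.** *Let $x\in\Omega$ and $\alpha>0$.*

(i) *The point $x(\alpha)$ minimizes $\langle\nabla f(x),\cdot\rangle+\|\cdot-x\|^2/(2\alpha)$ over $\Omega$. It depends continuously on $\alpha$, and $\|x(\alpha)-x\|\le\alpha\|\nabla f(x)\|$.*

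(ii) *A point $p\in\Omega$ equals $x(\alpha)$ if and only if it maximizes $\langle x-\alpha\nabla f(x)-p,\cdot\rangle$ over $\Omega$.*

The next lemma shows that a sequence which fails to minimize must run away from $\Omega^*$ and keep jumping in the variable $y$.

**Lemma 2.2.** *Let $\{x^k\}$ be an exact sequence. Then $\{y^k\}$ is bounded, and $f(x^k)\to f^*$ under either of the following conditions:*

(i) $\liminf_{k\to\infty}\operatorname{dist}(x^k,\Omega^*)<\infty$;

(ii) $y^{k+1}-y^k\to0$.

*Proof.* Let $x^*=(y^*,t^*)\in\Omega^*$ and $\Delta_k=f(x^k)-f^*$. The sequence $\{\Delta_k\}$ is nonincreasing, and the optimality of $x^*$ gives

$$h(y^k)-h(y^*)-\langle\nabla h(y^*),y^k-y^*\rangle\le\Delta_0.$$

The left side is a strictly convex function of $y^k$ with minimizer $y^*$, so $\{y^k\}$ is bounded.

The $y$-parts of the points $x^k(\alpha)$, $\alpha\le1$, therefore lie in a fixed ball. Let $L\ge1$ be a Lipschitz constant of $\nabla h$ on this ball. We have $f(x^{k+1})\le f(x^k(1/L))$. Apply the descent inequality to $x^k(1/L)$, and use Lemma 2.1 (i) to compare this point with the segment from $x^k$ to its nearest solution. This gives

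$$\Delta_{k+1}\le(1-\lambda)\Delta_k+\tfrac L2\lambda^2\operatorname{dist}(x^k,\Omega^*)^2,\qquad0\le\lambda\le1.\tag{5}$$

Under (i), pass to the limit along a subsequence with bounded distances, divide by $\lambda$, and let $\lambda\to0$. We obtain $\lim\Delta_k=0$.

Under (ii), suppose that $\lim\Delta_k>0$. As in the proof of [18, Theorem 3.3], Lemma 2.1 (ii) and convexity give

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+2\alpha_k\big(\langle\nabla h(y^k),y^k-y^{k+1}\rangle-\Delta_k\big).$$

The last term is eventually nonpositive. Hence (i) holds, a contradiction. ∎

We now choose the two points between which $y^k$ will oscillate.

**Lemma 2.3.** *If $r\ge2$, there are points $a_+\ne a_-$ and vectors $u_+,u_-$ in $R^r$ such that, with $g_\pm=\nabla h(a_\pm)$,*

$$h(a_+)=h(a_-)=:h_\infty,\qquad\langle g_\pm,u_\pm\rangle=1,\qquad\langle g_\pm,u_\mp\rangle=0,\tag{6}$$

$$\gamma_\pm:=-\langle\nabla^2h(a_\pm)u_+,u_-\rangle>0.\tag{7}$$

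*Proof.* By restricting $h$ to a plane, we may assume that $r=2$. Take a point with nonzero gradient, and two distinct points $a_\pm$ close to it on its level curve. Strict convexity gives

$$\langle g_+,a_+-a_-\rangle>0>\langle g_-,a_+-a_-\rangle.$$

The vectors $g_\pm$ are close to the same nonzero vector and are not positive multiples of each other, so they are linearly independent.

Let $J$ be the rotation by a right angle, and let $\delta=\langle g_+,Jg_-\rangle\ne0$. Then $u_+=Jg_-/\delta$ and $u_-=-Jg_+/\delta$ satisfy (6). Moreover, $\delta^2\gamma_\pm=\langle\nabla^2h(a_\pm)Jg_-,Jg_+\rangle$, which is positive by continuity when $a_\pm$ are close enough to the chosen point. ∎

Fix any data satisfying (6) and (7). Define

$$D_\pm=\langle g_\pm,a_\pm-a_\mp\rangle>0,\qquad M=1+\max\{D_+,D_-\},\qquad\ell_\pm(y)=\langle g_\pm,y-a_\pm\rangle,$$

$$y_\pm(\sigma)=a_\pm+\sigma u_\pm+\frac{\gamma_\mp}{D_\mp}\sigma^2(a_\mp-a_\pm).$$

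By (6),

$$\begin{aligned}
\ell_+(y_+(\sigma))&=\ell_+(y_+(\sigma)+Mu_-)=\sigma-(\gamma_-D_+/D_-)\sigma^2,\\
\ell_+(y_-(\sigma))&=-D_++\gamma_+\sigma^2,\\
\ell_+(y_-(\sigma)+Mu_+)&\ge1.
\end{aligned}\tag{8}$$

Here and below, every statement also holds with the two signs exchanged. The open set

$$W=\{y\mid\ell_+(y)>-D_+,\ \ell_-(y)>-D_-\}$$

contains $(a_++a_-)/2$. Let $K\subset W$ be the vertex set of an $r$-dimensional simplex.

We build two feasible sets at once. Both lie in the space of points $(y,z,t)\in R^r\times R^2\times R^2$, on which we use the objective $f=h(y)+\frac12\|z\|^2$. By convexity,

$$f(y,z,t)\ge h_\infty+\ell_\pm(y)+\tfrac12\|z\|^2.\tag{9}$$

**Definition 2.1.** Let $0<\sigma_0\le1$. In the *discrete case*, put

$$\Sigma=\{2^{-j}\sigma_0\mid j=0,1,\dots\},\qquad Z_\pm(\sigma)=\{0\}.$$

In the *continuous case*, put

$$\Sigma=(0,\sigma_0],\qquad Z_+(\sigma)=\{-\sigma^{21}\}\times\{0,1\},\qquad Z_-(\sigma)=\{0,1\}\times\{-\sigma^{21}\}.$$

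Let $t_\pm(\sigma)=(\pm\sigma^{-4},\sigma^{-8})$. For $\sigma\in\Sigma$ and $z\in Z_\pm(\sigma)$, we call

$$(y_\pm(\sigma),z,t_\pm(\sigma))\quad\text{and}\quad(y_\pm(\sigma)+Mu_\mp,z,t_\pm(\sigma))$$

a *main generator* and a *detour generator*, respectively. They are called positive or negative according to the sign of $t_1$.

Let $C$ be the closed convex hull of $K$ and the $y$-parts of these generators, and let $y^*$ minimize $h$ on the compact set $C$. The *base generators* are $p_\pm=(y_\pm(\sigma_0),0,0)$ and the points $(y,0,0)$ with $y\in K\cup\{y^*\}$. Finally, $G$ is the set of all generators, and $\Omega$ is its closed convex hull.

The $(y,z)$-parts of the generators are bounded, and their $t$-parts lie on the parabola $t_2=t_1^2$. In the discrete case $z$ vanishes on $\Omega$ and can be deleted. In the continuous case its role is to make the minimum in (4) attained.

**Lemma 2.4.** *Let $e$ be the unit vector of the coordinate $t_2$. For all sufficiently small $\sigma_0$:*

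(i) *$\langle g_\pm,y_\pm'(\sigma)\rangle\ge1/2$ on $[0,\sigma_0]$;*

(ii) *$\ell_++D_+\ge2\gamma_+\sigma_0^2$ at every generator other than $p_-$ and the negative main generators;*

(iii) *$\Omega=\operatorname{conv}G+R_+e$;*

(iv) *$(y^*,0,0)\in\Omega^*$ and $f^*<h_\infty$.*

*Proof.* Part (i) follows from (6). Part (iv) holds because $C$ contains $(a_++a_-)/2$ and the $y$-part of every feasible point.

For (ii), by (8) and (i), $\ell_+\ge0$ at the positive generators, at $p_+$ and at the negative detour generators. On $K$ the function $\ell_++D_+$ is positive. It remains to bound its value at $y^*$ away from zero as $\sigma_0\to0$. The set $C$ lies within $O(\sigma_0)$ of the polytope

$$C_0=\operatorname{conv}\big(K\cup\{a_+,\,a_-,\,a_++Mu_-,\,a_-+Mu_+\}\big).$$

The function $\ell_++D_+$ vanishes at $a_-$ and is positive at the other listed points, so it is positive on $C_0\setminus\{a_-\}$. Since $h(y^*)\le h((a_++a_-)/2)<h_\infty$, every cluster point of $y^*$ as $\sigma_0\to0$ lies in $C_0\setminus\{a_-\}$. This proves (ii).

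For (iii), a generator with parameter $\sigma$, multiplied by $\sigma^8$, tends to $e$ as $\sigma\to0$. Thus $e$ is a recession direction of $\Omega$. Conversely, by Carathéodory's theorem each point of $\Omega$ is a limit of convex combinations with a fixed number of terms $\lambda p$. Along a subsequence, the weights converge, and in each term either $p$ converges to a generator or its parameter $\sigma$ tends to zero. In the latter case $\lambda\sigma^{-8}$ is bounded. Hence $\lambda\to0$, and $\lambda p$ tends to a point of $R_+e$ along a further subsequence. ∎

From now on such a $\sigma_0$ is fixed. For $\tau\in\Sigma$, let $U_+(\tau)$ consist of the points $x=(\bar y,\bar z,\bar t)\in\Omega$ with

$$\|\bar y-y_+(\tau)\|\le\tau^2,\qquad\|\bar t-t_+(\tau)\|\le1$$

and, in the continuous case, also

$$-2\tau^{21}\le\bar z_1\le-\tfrac12\tau^{21},\qquad|\bar z_2|\le\tau^{1/3}.$$

Define $U_-(\tau)$ by exchanging the signs in $y_\pm,t_\pm$ and the two coordinates of $z$. Each of these sets is a neighborhood, relative to $\Omega$, of a main generator. In the analysis of these sets, $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to0$ and are uniform in $x$, $\alpha$ and $\sigma$.

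Let $x\in U_+(\tau)$, $\alpha>0$ and $x(\alpha)=(y,z,t)$. Fix a representation

$$x(\alpha)=\sum_p\lambda_pp+\mu e,\qquad\lambda_p>0,\quad\sum_p\lambda_p=1,\quad\mu\ge0,$$

and call the generators in it *active*. Write

$$x-\alpha\nabla f(x)-x(\alpha)=(-\alpha g,\,-\alpha\zeta,\,\nu),$$

so that $g=\nabla h(\bar y)-(\bar y-y)/\alpha$, $\zeta=\bar z-(\bar z-z)/\alpha$ and $\nu=\bar t-t$. By Lemma 2.1 (ii),

$$\nu_2\le0,\qquad\mu\nu_2=0,\tag{10}$$

and every active generator maximizes over $G$ the *score*

$$S(p)=-\alpha\big(\langle g,y_p-a_-\rangle+\langle\zeta,z_p\rangle\big)+\langle\nu,t_p\rangle,\qquad p=(y_p,z_p,t_p).$$

If $\alpha>\tau^{-2}$, then

$$g=g_++\tau\nabla^2h(a_+)u_++o(\tau),\qquad\zeta=o(1),\tag{11}$$

and consequently

$$S(p)=-\alpha\big(\ell_+(y_p)+D_++o(1)\big)+\langle\nu,t_p\rangle.\tag{12}$$

For any pair $(g,\zeta)$ satisfying (11), the function

$$q(\sigma)=\langle g,y_-(\sigma)-a_-\rangle-\zeta_2\sigma^{21}$$

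satisfies

$$q(0)=0,\qquad q'(0)=-(\gamma_++o(1))\tau,\qquad q''=2\gamma_++o(1)\ \text{ on }[0,\sigma_0].\tag{13}$$

Thus $q$ is strictly convex on $[0,\sigma_0]$, with minimizer $(\frac12+o(1))\tau$. The pair $(\nabla h(\bar y),\bar z)$ also satisfies (11), and we denote its function $q$ by $\bar q$. In the discrete case, $\zeta=\bar z=0$.

The following key lemma describes every point of the arc at which $f$ has decreased appreciably.

**Lemma 2.5.** *Let $\tau\in\Sigma$ be sufficiently small and let $x\in U_+(\tau)$. Suppose that*

$$f(x(\alpha))\le h_\infty+\tfrac23\tau.\tag{14}$$

*Then $\alpha>\tau^{-2}$ and $\nu_1\ge0$. Each active generator is a positive detour generator, the point $p_-$, or a negative main generator whose parameter maximizes over $\Sigma$ the strictly concave function*

$$\Phi(\sigma)=-\alpha q(\sigma)-\nu_1\sigma^{-4}+\nu_2\sigma^{-8}.\tag{15}$$

*Proof.* Suppose first that $\alpha\le\tau^{-2}$. Then $\|t-t_+(\tau)\|=O(\tau^{-2})$ by Lemma 2.1 (i). The affine function

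$$\chi=\tau^8t_2-2\tau^4t_1+1$$

vanishes at $t_+(\tau)$, so its value at $x(\alpha)$ is $O(\tau^2)$. It increases along $e$ and equals $(\tau^4t_1-1)^2$ at each generator. In particular, $\chi\ge1$ at all generators except possibly the positive ones with $\sigma\ge3\tau/4$. These positive generators therefore carry weight $1-O(\tau^2)$. From (8) and Lemma 2.4 (i) we get $\ell_+(y)\ge3\tau/4-O(\tau^2)$. By (9), this contradicts (14).

Hence $\alpha>\tau^{-2}$, and (11) gives

$$\langle g,u_-\rangle=-(\gamma_++o(1))\tau<0,\qquad\langle g,u_+\rangle=1+o(1)>0.$$

Compare a main generator and a detour generator with the same $z$ and $t$. The detour generator has the higher score if the sign is positive, and the main generator has the higher score if the sign is negative. Among the base generators, $p_-$ has strictly the highest score, by (12) and Lemma 2.4 (ii). This leaves the three listed types.

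Suppose that $\nu_1<0$. Then $\langle\nu,t_p\rangle<0$ for every positive generator $p$, so (12) and Lemma 2.4 (ii) give $S(p)<S(p_-)$. No positive generator is active, and therefore $t_1\le0<\bar t_1$. This contradicts $\nu_1<0$.

Finally, for fixed $z_1$, the score of a negative main generator is $\Phi(\sigma)$ plus a constant. The last two terms of (15) are concave and nondecreasing in $\sigma$, and $q$ is strictly convex. ∎

## 3. Main Results

We begin with the cases in which no bound on the stepsize is needed.

**Theorem 3.1.** *Let $f$ have the form (2), let $\Omega$ be closed and convex with $\Omega^*\ne\emptyset$, and let $\{x^k\}$ be an exact sequence.*

(i) *If $\operatorname{rank}A\le1$, then $x^k=x^1\in\Omega^*$ for all $k\ge1$.*

(ii) *If $\ker A=\{0\}$, then $\{x^k\}$ converges to the unique solution.*

(iii) *If $\dim\ker A=1$, then $f(x^k)\to f^*$.*

*Proof.* Let $x^*=(y^*,t^*)\in\Omega^*$.

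(i) The arc of a solution is constant, so we may assume that $r=1$ and $x^0\notin\Omega^*$. After a change of sign, $y^*<y^0$, and then $h'(y^0)>0$. By Lemma 2.1 (i), the $y$-part of the arc satisfies

$$h'(y^0)\,(y^0(\alpha)-y^*)\le\|x^0-x^*\|^2/(2\alpha).$$

By continuity, $y^0(\alpha)$ either takes the value $y^*$ or tends to it. The infimum in (4) is therefore $f^*$, and $x^1\in\Omega^*$.

(ii) By Lemma 2.2, the sequence is bounded and minimizing. The solution is unique by strict convexity.

(iii) If $\{t^k\}$ has a bounded subsequence, Lemma 2.2 (i) applies. Otherwise, after a change of sign, $t^k\to+\infty$ along a subsequence. Since $\{y^k\}$ is bounded, $(0,1)$ is a recession direction of $\Omega$. Thus $(y^*,t^k)\in\Omega^*$ for large $k$ in this subsequence, and Lemma 2.2 (i) applies again. ∎

In all cases not covered by (i) and (ii), the iterates can oscillate on a compact set.

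**Theorem 3.2.** *Let $f$ have the form (2), with $\operatorname{rank}A\ge2$ and $\ker A\ne\{0\}$. Then there are a compact convex set $\Omega$ and a point $x^0\in\Omega$ from which there is exactly one exact sequence, and this sequence has two distinct cluster points.*

*Proof.* We use one kernel coordinate $t$ and set the others to zero. After translating $y$ and adding a constant to $h$, we have $h(0)=0$ and $\nabla h(0)\ne0$. Choose $w\ne0$ and $w'$ with $\langle\nabla h(0),w\rangle=0$ and $\langle\nabla h(0),w'\rangle=1$. For $y$ near $0$, put

$$\theta(y)=\langle\nabla h(y),w\rangle/\langle\nabla h(y),w'\rangle.$$

Then $\theta(0)=0$ and $\nabla\theta(0)=\nabla^2h(0)w$. Hence there is $\beta_0>0$ such that $\pm\theta(\rho(\pm w+\beta w'))>0$ for all $\beta\in[0,\beta_0]$ and all sufficiently small $\rho>0$.

Let $s_k=(-1)^k$. For small positive numbers $\rho_k$, define recursively

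$$y^k=\rho_k(s_kw+\beta_kw'),\qquad\beta_{k+1}=\tfrac12|\theta(y^k)|,\qquad v^k=\rho_k(-s_kw+2\beta_{k+1}w'),$$

$$x^k=\big(y^k,\,s_k(1+\sqrt{\rho_k})\big),\qquad p^k=\big(v^k,\,s_k(1+\sqrt{\rho_k})\big).$$

Let $\psi_k(y)=\langle\nabla h(y^k),y\rangle/\langle\nabla h(y^k),w'\rangle$, which we also regard as a function of $(y,t)$. It satisfies

$$\psi_k(\xi w+\eta w')=2s_k\beta_{k+1}\xi+\eta.\tag{16}$$

Put $E_k=\{y^j,v^j\mid j\le k\}$ and $m_k=\min_{y\in E_k}\langle\nabla h(0),y\rangle>0$. We choose $\rho_0,\rho_1,\dots$ successively so that for every $k$:

(a) $\rho_{k+1}\le\rho_k^2$ and $2\beta_{k+1}\le\beta_k$;

(b) $h(y^{k+1})\le\rho_km_k$, and $\langle\nabla h(y^{k+1}),y-y^{k+1}\rangle>0$ for all $y\in E_k$;

(c) $|\psi_k(y^j)|$ and $|\psi_k(v^j)|$ are at most $\rho_k\rho_{k+1}\beta_{k+1}$ for all $j\ge k+2$.

This is possible because, once its predecessors are fixed, each $\rho_j$ is subject to finitely many conditions, all of which hold when it is small enough.

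Let $\Omega$ be the convex hull of the compact set $\{x^j,p^j\mid j\ge0\}\cup\{(0,\pm1)\}$. Fix $k$; by symmetry we may take $s_k=1$. Call $x^j$ and $p^j$ *early* if $j\le k$. Call the remaining points of the compact set, other than $x^{k+1}$, *late*. By (16), (a) and (c),

$$\psi_k(p^k)=0,\qquad\psi_k(x^{k+1})=-\rho_{k+1}\beta_{k+1}<0,$$

while $\psi_k\ge0$ at the early points and $\psi_k\ge\rho_k\psi_k(x^{k+1})$ at the late points. So $x^{k+1}$ minimizes $\psi_k$ among these points with a positive margin. By Lemma 2.1 (ii), $x^k(\alpha)=x^{k+1}$ for all large $\alpha$.

Now let $\alpha$ be any stepsize with $f(x^k(\alpha))\le f(x^{k+1})$. Write $x^k(\alpha)=(y,t)$ as a convex combination of points of the compact set. The function $\langle\nabla h(0),\cdot\rangle$ is nonnegative at all these points and does not exceed $h$. By (b), the early points therefore carry weight at most $\rho_k$. It follows that $\|y\|=O(\rho_k)$ and $t\le1+2\rho_k$, with constants independent of $k$.

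Put $p'=(1-\rho_k)p^k+\rho_kx^{k+1}\in\Omega$. Its last coordinate is at least $1+\sqrt{\rho_k}-4\rho_k$. A late point $p$ has last coordinate at most $1+\rho_k$ and satisfies $\psi_k(p)\ge\psi_k(p')$. Consequently,

$$\begin{aligned}
\langle x^k-\alpha\nabla f(x^k)-x^k(\alpha),\,p'-p\rangle&\ge\langle x^k-x^k(\alpha),\,p'-p\rangle\\
&\ge(\sqrt{\rho_k}-2\rho_k)(\sqrt{\rho_k}-5\rho_k)-O(\rho_k^2)>0,
\end{aligned}$$

provided that $\rho_0$ is small. By Lemma 2.1 (ii), no late point has positive weight. If an early point had positive weight, (b) and convexity would give $f(x^k(\alpha))>f(x^{k+1})$. Hence $x^k(\alpha)=x^{k+1}$.

Thus $\{x^k\}$ is the only exact sequence starting at $x^0$. Its cluster points are $(0,1)$ and $(0,-1)$. ∎

With a second kernel direction, the values can converge to the wrong limit. This completes the classification.

**Theorem 3.3.** *Let $f$ have the form (2), with $\operatorname{rank}A\ge2$ and $\dim\ker A\ge2$. Then there are a closed convex set $\Omega\subset R^n$ with $\Omega^*\ne\emptyset$ and a nonempty open set $U\subset\Omega$ with the following property. From each $x^0\in U$ there is exactly one exact sequence, and it satisfies*

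$$\|x^k\|\to\infty,\qquad\lim_{k\to\infty}f(x^k)>f^*.$$

*Proof.* It suffices to treat $d=2$: if $\Omega$ is multiplied by $R^{d-2}$, the additional coordinates stay constant along every arc. Take the discrete case of Definition 2.1, with the data of Lemma 2.3 and with $z$ deleted. The affine hull of $\Omega$ contains all $y$-directions because of $K$, and the $t$-parts of the generators are not collinear. So $\Omega$ has nonempty interior, and hence so does each $U_+(\tau)$.

Let $\tau\in\Sigma$ be small, let $x\in U_+(\tau)$, and put

$$x'=(y',t')=(y_-(\tau/2),\,t_-(\tau/2)).$$

We claim that $x'$ is the unique point of the arc of $x$ with the least value of $f$.

First we show that $x'$ lies on the arc. By (13), $\bar q(\tau/2)<0$, and $\bar q(\sigma)-\bar q(\tau/2)\ge(\gamma_+/16-o(1))\tau^2$ for all other $\sigma\in\Sigma$. By (8) and Lemma 2.4 (ii), every generator $p$ that is not a negative main generator satisfies $\langle\nabla h(\bar y),y_p-a_-\rangle\ge\gamma_+\sigma_0^2-o(1)$. Hence there is $\delta>0$ such that

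$$\langle x-\alpha\nabla f(x)-x',\,p-x'\rangle\le-\alpha\delta+\langle x-x',\,p-x'\rangle,\qquad p\in G\setminus\{x'\}.$$

The last inner product is bounded above on $G$, because $y_p$ is bounded, $t_p$ lies on the parabola, and $\bar t_2<t'_2$. By Lemma 2.1 (ii), $x(\alpha)=x'$ for all large $\alpha$.

Next suppose that $f(x(\alpha))\le f(x')$. Since $f(x')=h_\infty+\tau/2+O(\tau^2)$, Lemma 2.5 applies. By (13), $\tau/2$ is the unique minimizer of $q$ on $\Sigma$. The last two terms of (15) are nondecreasing in $\sigma$, so every active main generator has $\sigma\ge\tau/2$.

We have $\nabla h(y')=g_-+O(\tau)$. It follows that

$$\langle\nabla h(y'),y_p-y'\rangle>0$$

for every active generator $p\ne x'$. For $p_-$ and the negative main generators, this follows from Lemma 2.4 (i). For the positive detour generators, it follows from $\ell_-(y_p)\ge1$. By convexity of $h$, the only active generator is $x'$. Then $\nu_2<0$, so $\mu=0$ by (10), and $x(\alpha)=x'$. This proves the claim.

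Since $x'\in U_-(\tau/2)$, the argument repeats with the signs exchanged. For $k\ge1$, the iterate $x^k$ is therefore the main generator with sign $(-1)^k$ and parameter $2^{-k}\tau$. Thus $\|x^k\|\to\infty$ and $f(x^k)\to h_\infty$, which exceeds $f^*$ by Lemma 2.4 (iv). ∎

The preceding set is assembled from an infinite discrete family of points. The next theorem shows that the failure persists for a semialgebraic set, with zero optimal residual and a strictly feasible solution.

**Theorem 3.4.** *Let $f(x)=\frac12(x_1^2+\dots+x_5^2)$ on $R^7$. There are a closed convex semialgebraic set $\Omega\subset R^7$ and a nonempty open set $U\subset\Omega$ such that:*

(i) *$f$ vanishes at an interior point of $\Omega$;*

(ii) *for every $x^0\in U$ and every choice of minimizers in (4), the exact stepsize exists at each iteration, $\|x^k\|\to\infty$, and $f(x^k)\to5/2$.*

*Proof.* Take $r=3$, $h(y)=\frac12\|y\|^2$ and

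$$a_\pm=(1,\pm2,0),\qquad u_\pm=(\tfrac12,\pm\tfrac14,\pm1).$$

Then (6) and (7) hold, with $h_\infty=5/2$, $\gamma_\pm=13/16$ and $D_\pm=8$. Since $\ell_\pm(0)=-5$, the origin lies in $W$. Choose $K$ so that its simplex contains the origin in its interior, and take the continuous case of Definition 2.1. The set $G$ consists of eight rational arcs and finitely many points. Hence $\Omega$ is semialgebraic, by the theorems of Carathéodory and Tarski–Seidenberg.

The generators affinely span $R^7$. A linear function of $(y,z)$ that is nonnegative on $G$ has zero $y$-part, by the choice of $K$. It then has zero $z$-part, because $Z_+(\sigma_0)\cup Z_-(\sigma_0)$ positively spans $R^2$. So the origin is interior to the image of $\Omega$ in $(y,z)$-space. It is therefore the image of an interior point of $\Omega$ [13, Theorem 6.6]. This proves (i).

For (ii), let $\tau$ be small and let $x\in U_+(\tau)$. We proceed in three steps.

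*Step 1: the stepsize $\alpha=\tau^{-20}$ satisfies (14).* Let $\bar\sigma=(\frac12+o(1))\tau$ minimize $\bar q$, and put

$$\Lambda(p)=\langle\nabla h(\bar y),y_p-a_-\rangle+\langle\bar z,z_p\rangle-\bar q(\bar\sigma).$$

This function differs from $\langle\nabla f(x),p\rangle$ by a constant. It vanishes at the negative main generator with parameter $\bar\sigma$ and $z_1=0$, whose distance from $x$ is $O(\tau^{-8})$. Lemma 2.1 (i) gives $\Lambda(x(\alpha))\le O(\tau^4)$.

At a negative main generator, (13) gives

$$\Lambda\ge\tfrac12\gamma_+(\sigma-\bar\sigma)^2-2\tau^{21}.$$

At every other generator, $\Lambda\ge\gamma_+\sigma_0^2/2$. Thus the other generators carry weight $O(\tau^4)$, and $\sum\lambda_p(\sigma_p-\bar\sigma)^2=O(\tau^4)$, where the sum runs over the active negative main generators and $\sigma_p$ is the parameter of $p$. By the Cauchy–Schwarz inequality,

$$y=y_-(\bar\sigma)+O(\tau^2),\qquad z_2=O(\tau^2),\qquad z_1\ge-O(\tau^4).$$

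If $z_1>0$, some active generator has first $z$-coordinate $1$. Comparing its score with that of the same generator with this coordinate set to $0$ gives $\zeta_1\le0$. This means that $z_1\le(1-\alpha)\bar z_1\le2\tau$. In all cases,

$$f(x(\alpha))=h_\infty+\bar\sigma+O(\tau^2)<h_\infty+\tfrac23\tau.$$

*Step 2: if $\alpha$ satisfies (14), then*

$$x(\alpha)=\big(y_-(\sigma),\,(z_1,-\sigma^{21}),\,t_-(\sigma)\big)\quad\text{with }\ \tfrac13\tau\le\sigma\le\tfrac34\tau,\ \ 0\le z_1\le1.\tag{17}$$

By Lemma 2.5, all active main generators are negative and have the same parameter $\sigma$, the maximizer of $\Phi$. Since $\Phi$ increases up to the minimizer of $q$, we have $\sigma\ge\tau/3$.

The function $\ell_-$ is nonnegative at these generators. It is at least $\sigma_0/2$ at $p_-$ and at the positive detour generators. By (9) and (14), $\ell_-(y)\le2\tau/3$. Hence the main generators carry weight $1-O(\tau)$, and (8) and Lemma 2.4 (i) give $\sigma\le3\tau/4$.

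It follows that $t_2\ge(1-O(\tau))\sigma^{-8}$ and $t_1\ge-\sigma^{-4}$. Therefore $\nu_2\le-\tau^{-8}$ and $0\le\nu_1=O(\tau^{-4})$. Every generator thus satisfies

$$\langle\nu,t_p\rangle\le\nu_1^2/(4|\nu_2|)=O(1).$$

Moreover, $\sigma$ is interior to $\Sigma$, so $\Phi'(\sigma)=0$. This yields

$$0\le-\langle\nu,t_-(\sigma)\rangle=\nu_1\sigma^{-4}+|\nu_2|\sigma^{-8}\le\tfrac14\alpha\sigma q'(\sigma)=O(\alpha\tau^2).$$

By (12), the active main generators have score $o(\alpha)$. The point $p_-$ and the positive detour generators have score at most $-\alpha(\gamma_+\sigma_0^2-o(1))+O(1)$. As $\alpha>\tau^{-2}$, they cannot be active. Finally, $\mu=0$ by (10), and (17) follows.

*Step 3: the minimum in (4) is attained.* In (17), every value $z_1\in[0,1]$ gives a feasible point. Since $x(\alpha)$ is a projection,

$$z_1=\min\{1,(\alpha-1)|\bar z_1|\}.$$

On the other hand, (9) and (14) give $z_1^2\le4\tau/3<1$. Since $\bar z_1\ne0$, the stepsizes satisfying (14) form a bounded set. This set is closed, and it is nonempty by Step 1. Thus (4) has a solution, and each solution gives a point (17) with $z_1\le2\sqrt\sigma\le\sigma^{1/3}$. Such a point belongs to $U_-(\sigma)$.

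Let $U$ be the interior of $U_+(\tau)$. By induction and symmetry, $x^k$ lies alternately in $U_+(\tau_k)$ and $U_-(\tau_k)$, with $\tau_k\le(3/4)^k\tau$. Hence $\|x^k\|\to\infty$ and $f(x^k)\to h_\infty=5/2$. ∎

In this example $f$ is half the squared distance to a plane that meets the interior of $\Omega$. With $\alpha_k\equiv1$, iteration (3) is the method of alternating projections between the two sets, which converges linearly to a solution [6]. The exact search over $[0,c]$ also converges for every finite $c>0$, by [18, Theorem 3.3]. Moreover, $\Omega$ is a linear image of a set defined by a linear matrix inequality, as is the closed convex hull of every one-dimensional semialgebraic set [14].

For polyhedral $\Omega$, the solution set is $\{x\in\Omega\mid y=y^*\}$, where $y^*$ is the common $y$-part of the solutions. Hoffman's error bound [8] and Lemma 2.2 then give $f(x^k)\to f^*$. Even on an orthant, however, one long jump can destroy the usual complexity guarantee.

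**Theorem 3.5.** *Let $\Omega=R^3_+$, $x^0=(6,12,0)$ and*

$$f_\varepsilon(x)=(x_1+\varepsilon x_3-2)^2+\tfrac12(x_2-\varepsilon x_3)^2+\tfrac12(\varepsilon x_3)^2,\qquad0<\varepsilon\le\tfrac14.$$

*Each of these problems has the unique solution $(2,0,0)$, optimal value $0$ and a $4$-Lipschitz gradient. For every $N$, if $\varepsilon$ is small enough, every exact sequence starting at $x^0$ satisfies $f_\varepsilon(x^N)>1/2$.*

*Proof.* The Hessian is positive definite with trace $3+4\varepsilon^2\le4$, and $f_\varepsilon(2,0,0)=0$. Along any arc, $f_\varepsilon$ is continuous, nonnegative and piecewise quadratic with finitely many pieces, so exact stepsizes exist.

Put $w=\varepsilon x_3$. Since $\nabla f_\varepsilon(x^0)=(8,12,-4\varepsilon)$, the first arc is

$$x_1=(6-8\alpha)_+,\qquad x_2=(12-12\alpha)_+,\qquad w=4\varepsilon^2\alpha.$$

For $\alpha\le1$ we have $w\le1/4$, and either $x_2\ge3$ or $x_1=0$. In both cases $f_\varepsilon>3$. For $\alpha\ge1$ we have $f_\varepsilon=(w-2)^2+w^2$, whose minimum $2$ is attained at $w=1$. Hence $x^1=(0,0,1/\varepsilon)$. The gradient there is $(-2,-1,0)$, which gives $x^2=(10/9,5/9,1/\varepsilon)$.

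Freezing $w=1$ gives the function

$$F(\xi)=(\xi_1-1)^2+\tfrac12(\xi_2-1)^2+\tfrac12.$$

Let $\xi^k$ be its unconstrained exact steepest descent iterates, starting from $\xi^1=0$. The errors $\xi^k-(1,1)$ are $(-1,-1)$ for $k=1$ and $(1/9,-4/9)$ for $k=2$, and they are multiplied by $2/27$ every two steps. Thus, for $k\ge2$, the point $\xi^k$ is positive, $\partial_1F(\xi^k)\ne0$, and $1/2<F(\xi^k)\le11/18$.

We show by induction on $k\ge2$ that $(x_1^k,x_2^k,\varepsilon x_3^k)\to(\xi^k,1)$ as $\varepsilon\to0$, for any choice of exact stepsizes. This holds for $k=2$. Suppose that it holds for $k$. Then $\partial_1f_\varepsilon(x^k)$ stays away from zero. So there is $\bar\alpha$, independent of small $\varepsilon$, such that the first coordinate of $x^k(\alpha)$ is either $0$ or at least $3$ for all $\alpha\ge\bar\alpha$. At such feasible points $f_\varepsilon\ge1>f_\varepsilon(x^k)$, and hence $\alpha_k<\bar\alpha$. We take $\bar\alpha$ also larger than the steepest descent stepsize at $\xi^k$.

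On $[0,\bar\alpha]$, the arcs in the coordinates $(x_1,x_2,w)$ converge uniformly to

$$\big((\xi^k-\alpha\nabla F(\xi^k))_+,\,1\big).$$

Since $F\ge1$ on the boundary of $R^2_+$, the unique best point of this limit arc is $(\xi^{k+1},1)$. This completes the induction. Therefore $f_\varepsilon(x^N)\to F(\xi^N)>1/2$ for each $N\ge2$, and smaller $N$ follow by monotonicity. ∎

On the same problems, the constant stepsize $1/4$ gives $f_\varepsilon(x^k)\le320/k$ for all $\varepsilon$ [1, Theorem 3.1]. For the exact rule, Theorem 3.5 excludes every bound that tends to zero with $k$ and otherwise depends only on the dimension, the Lipschitz constant and the initial distance to the solution.

## 4. Concluding Remarks

The bound on the search interval in [18] is needed even for linear least squares. For objectives of the form (2), the rank and nullity of $A$ decide whether it can be removed on all feasible sets. By Lemma 2.2, a failure to minimize always involves infinitely many jumps of $Ax^k$ whose lengths stay bounded away from zero.

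Two questions remain open. The dimension four permitted by Theorem 3.3 is the smallest possible for objectives (2), but we do not know the smallest dimension of a semialgebraic example. We also do not know whether the exact rule always produces a minimizing sequence for solvable least squares problems over the cone of positive semidefinite matrices.
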